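# How Often Must the Opponent Be Previewed? Minimax Regret of Linear Extensive-Form Games with a Budget on Composite Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum imperfect-information extensive-form games (IIEFGs) with rewards linear in $d$ features. Existing algorithms are given, in every episode, *composite features* that depend on the opponent's current policy. We ask how often these are needed, and let the learner preview them in at most $k$ of the $T$ episodes. For a fixed horizon $H\ge2$, with $X\ge\max\{d,2H\}$ information sets and $A\ge2^d$ actions, we show that the minimax regret is, up to powers of $\log T$,

$$\min\{T,d\sqrt T\}+(T-k)\min\left\{1,\ \sqrt{\frac{XA}{T}},\ \sqrt{\frac{X\log A}{k}},\ \frac{TX\log A}{k^2}\right\}.$$

In particular, when $d^2\ll X\log A\ll d\sqrt T$, about $T^{3/4}\sqrt{X\log A/d}$ previews are necessary and sufficient to do as well as previewing every episode. Reaching this rate requires learning from rewards whose features are chosen adversarially and never revealed. We give two estimators that do so. The first uses instrumental variables and yields a polynomial-time algorithm that loses only a polynomial in $d$. The second inverts the covariance of candidate parameters and attains the optimal rate.

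## 1 Introduction

A player in an IIEFG observes only an information set (infoset), which leaves the state uncertain. When the game is learned from $T$ episodes of bandit feedback, the optimal regret is $\widetilde\Theta(\sqrt{XAT})$ for a fixed horizon (Bai et al., 2022; Fiegel et al., 2023). This guarantee is weak in large games.

Zhao et al. (2025) introduced linear function approximation to this problem.¹ They sum the state features over each infoset, with weights given by chance and by the opponent's policy, and regress rewards on these composite features. Their algorithm LSFTRL has regret $\widetilde O(\sqrt{HdTX\log A})$. It works in what they call the *offline* setting, where composite features are supplied for every episode.

That supply is costly, because it amounts to evaluating the opponent's current policy over the whole tree. Moreover, an old table of features need not describe the next episode, since the opponent can change arbitrarily. This suggests the following question:

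*In how many episodes must the composite features be disclosed, and what does each undisclosed episode cost?*

Call an episode *previewed* if the learner obtains its composite features before playing, and *blind* otherwise. Let $W\le X\log A$ be the logarithm of the number of reduced pure strategies. For a budget of $k$ previews, define

$$\Gamma(U)=(T-k)\min\{1,\sqrt{U/k},\,UT/k^2\}.$$

Our contributions are as follows.

- We construct an instrumental-variable estimator that pairs the rewards of blind episodes with the features of previewed ones. It gives a polynomial-time algorithm, IVEW, whose $\sqrt T$ term does not depend on $X$ or $A$ (Section 3).
- We construct a dual least-squares estimator. For a fixed horizon, the resulting algorithm DLSEW has regret $\widetilde O(d\sqrt T+\Gamma(W+d^2))$ (Section 4). Both algorithms allow adaptive opponents and need no coverage or balance assumption.
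- We prove a matching lower bound for every budget. We also show that the optimal rate needs both the blind rewards and disclosure before play (Section 4.3).

**Table 1.** Regret for a fixed horizon, omitting powers of $\log T$.

| Algorithm | Disclosures | Regret |
|---|---|---|
| Balanced FTRL (Fiegel et al., 2023) | $0$ | $\sqrt{XAT}$ |
| LSFTRL (Zhao et al., 2025) | $T$ | $\sqrt{dTX\log A}$ |
| OFUL (Abbasi-Yadkori et al., 2011) | $T$ | $d\sqrt T$ |
| Russo et al. (2024), *if the reward parameter is known* | $k$ | $\min\{T\sqrt{W/k},\,WT^2/k^2\}$ |
| IVEW (Theorem 3.2) | $k$ | $d^2\sqrt T+\Gamma(d^2W+d^5)$ |
| DLSEW (Theorem 4.1) | $k$ | $d\sqrt T+\Gamma(W+d^2)$ |
| Lower bound (Theorem 4.3, $A\ge2^d$) | $k$ | $\min\{T,d\sqrt T\}+\min\{(T-k)\sqrt{XA/T},\,\Gamma(X\log A)\}$ |

¹ We quote the manuscript version, titled *Towards Provably Efficient Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation*.

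### 1.1 Related Work

**Online learning with queries.** Observing the losses in $k$ rounds gives regret of order $T/\sqrt k$ (Cesa-Bianchi et al., 2005), and a sublinear number of advance hints can help much more (Bhaskara et al., 2021). The closest work is Russo et al. (2024), who prove the rate $\min\{T/\sqrt k,T^2/k^2\}$ when a query reveals the best action beforehand and the losses afterwards. Those exponents are theirs, as is the idea that gains on queried rounds pay for estimation error. Their upper bound applies here if the reward parameter is known. Otherwise a preview reveals neither the losses nor the best action, and learning the parameter from previews alone costs $T/\sqrt k$ again (Remark 4.5).

**Linear bandits with hidden features.** For $k=T$ our problem is a linear bandit with changing action sets, and we claim no novelty for that endpoint. Kirschner and Krause (2019) hide the context but reveal its distribution in every round. Sessa et al. (2019) reveal the opponent's action after every round. We know of no earlier bound that keeps the $d\sqrt T$ rate when adversarial features are withheld in almost all rounds.

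**Estimation techniques.** IVEW borrows centered instruments (Krishnamurthy et al., 2018), cross-polytope confidence sets (Dani et al., 2008), rare updates (Abbasi-Yadkori et al., 2011), and volume reduction by averaged equations (Jiang et al., 2017). DLSEW is related to doubly robust estimation (Dudík et al., 2011) and to optimistic weights on parameters (Zhang, 2022). It also uses outlier removal (Dunagan and Vempala, 2004).

## 2 Preliminaries

**The game.** We consider a finite partially observable Markov game with horizon $H$, tree structure and perfect recall. The learner is the max-player. It knows its own tree, which has $X$ infosets with at most $A$ actions each. We identify a policy $\mu\in\Pi$ with its realization plan $\mu_{1:h}(x,a)$, the product of the learner's action probabilities on the path to $(x,a)$. Define $\nu_{1:h}(s,b)$ for the opponent and $p_{1:h}(s)$ for chance in the same way. Let $\mathcal V$ be the set of vertices of $\Pi$, so that $W=\log|\mathcal V|$.

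**Assumption 2.1** (Linear rewards). *Rewards lie in $[-1,1]$. At step $h$ their mean is $\langle\phi(s,a,b),\theta_h^\star\rangle$, where $\phi$ is known, $\|\phi\|_2\le1$, and $\theta^\star_h\in\mathbb R^d$ is unknown with $\|\theta_h^\star\|_2\le\sqrt d$.*

With the sign chosen for rewards, the composite feature of a step-$h$ pair $(x,a)$ is

$$\phi^\nu(x,a)=\sum_{s\in x,\ b}p_{1:h}(s)\,\nu_{1:h}(s,b)\,\phi(s,a,b).$$

**Learning protocol.** In episode $t$, the opponent first commits to $\nu^t$, using any information from earlier episodes. The learner may then request the table $\phi^{\nu^t}$, at most $k$ times in total. It plays a policy $\mu^t$ and observes its own trajectory and rewards. Writing $V^{\mu,\nu}$ for the expected total reward, the regret is

$$\mathfrak R=\max_{v\in\mathcal V}\ \mathbb E\sum_{t=1}^T\big(V^{v,\nu^t}-V^{\mu^t,\nu^t}\big).$$

**Additional notation.** Put $D=dH$ and $\theta^\star=(\theta_h^\star)_h\in\mathbb R^D$. With $\mathcal X_h$ the set of step-$h$ infosets, let

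$$\Phi_t(\mu)=\frac1H\Big(\sum_{x\in\mathcal X_h,\,a}\mu_{1:h}(x,a)\phi^{\nu^t}(x,a)\Big)_{h\in[H]},\qquad f_t(\mu,\theta)=\langle\Phi_t(\mu),\theta\rangle.$$

Block $h$ of $H\Phi_t(\mu)$ is the expected feature at step $h$. Hence $\|\Phi_t(\mu)\|_2\le1$, and the average reward $y_t\in[-1,1]$ of episode $t$ has mean $f_t(\mu^t,\theta^\star)$. Let

$$\Theta=\{\theta:\ \|\theta_h\|_2\le\sqrt d\ \text{ and }\ |\langle\phi(s_h,a,b),\theta_h\rangle|\le1\text{ for all }h,s_h,a,b\}.$$

This known symmetric convex body contains $\theta^\star$, and $|f_t|\le1$ on $\Pi\times\Theta$. Define the best value and the *gap* by

$$f_t^\star=\max_\mu f_t(\mu,\theta^\star),\qquad\Delta_t(\mu)=f_t^\star-f_t(\mu,\theta^\star)\in[0,2].$$

The expectation $\mathbb E_t$ conditions on earlier episodes and on $\nu^t$. The notation $\widetilde O$ hides only powers of $\log T$. For the upper bounds we assume $k\ge1$ and $T\ge4D^2$, since they are trivial otherwise.

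**A common template.** Each algorithm specifies a number $U\ge1$ and sets

$$q=\frac k{2T-k},\qquad\rho=\frac{1-q}q=\frac{2(T-k)}k,\qquad\alpha=\min\big\{1,\max\{q,\sqrt{U/k}\}\big\}.$$

It previews episode $t$ when an independent coin $Z_t\sim\mathrm{Ber}(q)$ equals one. Once the budget is spent, it stops updating and plays arbitrarily. It also maintains a confidence set $\mathcal C$ that is symmetric about an estimate $\hat\theta$. In a previewed episode it plays

$$u_t\in\arg\max_{\mu\in\Pi}\ f_t(\mu,\hat\theta)+2w_t(\mu),\qquad w_t(\mu)=\max_{\theta\in\mathcal C}f_t(\mu,\theta-\hat\theta).\tag{1}$$

For the analysis, $u_t$ and $w_t:=w_t(u_t)$ are defined in blind episodes too. All other parameters are local to each algorithm.

## 3 Instrumental-Variable Exponential Weights

### 3.1 Instrumental-Variable Estimator

Suppose that in a blind episode we draw an index $j_t\sim P_t$ and play $\mu_t^{j_t}$. Set

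$$\bar\mu_t=\sum_jP_t(j)\mu_t^j,\qquad\psi_{t,j}=P_t(j)\big(\Phi_t(\mu_t^j)-\Phi_t(\bar\mu_t)\big),\qquad I_{t,j}=\mathbf 1\{j_t=j\}-P_t(j).$$

**Lemma 3.1.** $\mathbb E_t[(1-Z_t)I_{t,j}\,y_t]=\mathbb E_t[\rho Z_t\langle\psi_{t,j},\theta^\star\rangle]$.

*Proof.* Both sides equal $(1-q)P_t(j)\big(f_t(\mu^j_t,\theta^\star)-f_t(\bar\mu_t,\theta^\star)\big)$. ∎

The left side uses no features, and the right side uses no observed rewards. Summing over the current epoch therefore gives an approximate equation $Y_j\approx\langle\Psi_j,\theta^\star\rangle$, where

$$Y_j=\sum_s(1-Z_s)I_{s,j}\,y_s,\qquad\Psi_j=\rho\sum_sZ_s\psi_{s,j}.$$

Given candidates $\theta^1,\dots,\theta^{2D}$ whose convex hull contains $\theta^\star$, we assign this equation the tolerance

$$\epsilon_j=\frac\iota\kappa+\kappa\sum_s\Big[(1-Z_s)I_{s,j}^2+Z_s\rho^2\max_l\langle\psi_{s,j},\theta^l\rangle^2\Big].$$

### 3.2 Algorithm Description

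Set $U=D^2W+D^5$ and

$$N=7D\log T,\quad\beta=3\sqrt{DN},\quad\lambda=\frac\alpha{144\beta},\quad\frac1\kappa=\max\Big\{\frac{\sqrt T}D,\frac{2\beta\rho}\lambda\Big\},\quad\iota=\log(4DT^2).$$

> **Algorithm 1: IVEW.** Start with an empty data set $\mathcal D$. Each epoch proceeds as follows.
>
> 1. Compute $\Lambda=I+\sum_{(\varphi,y)\in\mathcal D}\varphi\varphi^\top$ and $\hat\theta=\Lambda^{-1}\sum_{(\varphi,y)\in\mathcal D}y\varphi$. Let $\theta^1,\dots,\theta^{2D}$ be the points $\hat\theta\pm\beta\Lambda^{-1/2}e_i$, and let $\mathcal C$ be their convex hull. These stay fixed during the epoch.
> 2. In episode $t$, form the distribution on $\mathcal V\times[2D]$ given by
> $$P_t(v,j)\propto\exp\Big(\lambda\sum_sZ_sc_s(v,j)\Big),\qquad c_s(v,j)=f_s(v,\theta^j)-f_s(\bar\mu_s,\theta^j),$$
> summing over earlier episodes of the epoch. Let $P_t(j)$ be its marginal and $\mu_t^j$ the mean of $v$ given $j$.
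> 3. If $Z_t=0$, draw $j_t\sim P_t$ and play $\mu_t^{j_t}$. If $Z_t=1$, play $u_t$ and add $(\Phi_t(u_t),y_t)$ to $\mathcal D$.
> 4. If $\|\Psi_j\|_{\Lambda^{-1}}\ge\epsilon_j$ for some $j$, add one such pair $(\Psi_j/\epsilon_j,Y_j/\epsilon_j)$ to $\mathcal D$ and end the epoch. Also end it if its previews satisfy $\sum_sZ_s\|\Phi_s(u_s)\|_{\Lambda^{-1}}^2\ge1$. Otherwise return to step 2.

### 3.3 Analysis

**Theorem 3.2.** *IVEW makes at most $k$ previews and uses $\mathrm{poly}(X,A,D)$ arithmetic operations per episode. Against any adaptive opponent,*

$$\mathfrak R\le\widetilde O\Big(HD^2\sqrt T+H\,\Gamma(D^2W+D^5)\Big).$$

The proof is in Appendix B.

**Remark 3.3.** A budget of $k\ge T^{3/4}\sqrt{W+D^3}$ gives regret $\widetilde O(HD^2\sqrt T)$, with no dependence on $X$ or $A$.

**Technique Overview.** Exponential weights bounds the regret under all candidates at once, up to the term $\sum_j\langle\Psi_j,\theta^j-\hat\theta\rangle$. When this term becomes large, one of the equations doubles $\det\Lambda$, and that happens only $O(D\log T)$ times. The doubled bonus in (1) makes the variance from sampling the features proportional to the learner's gaps. Previews recover a fraction $q$ of the comparator's gaps, which pays for that variance when $q\ge\sqrt{U/k}$.

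## 4 Dual Least-Squares Exponential Weights

### 4.1 Algorithm Description

Set $U=W+D^2$, $n=D+1$, and

$$\beta=4\sqrt{D\log T},\quad\lambda=\frac\alpha{58},\quad\frac1\eta=\max\Big\{\sqrt T,\frac{n\rho}\lambda\Big\},\quad\frac1M=\max\Big\{\frac1{\sqrt T},4\eta^2\rho^2\Big\}.$$

Let $\mathcal N\subset\Theta$ be a $1/T$-net in the norm whose unit ball is $\Theta$, with $|\mathcal N|\le(3T)^D$. Write $z_\theta=(1,\theta)\in\mathbb R^n$. Each candidate $\theta\in\mathcal N$ recommends a policy $\mu_t^\theta$, the mean of $v\in\mathcal V$ under the weights $\exp(\lambda\sum_{s<t}Z_sf_s(v,\theta))$. A second layer of weights chooses among candidates.

> **Algorithm 2: DLSEW.** In episode $t$:
>
> 1. Let $\Sigma_t=I+\sum_{s<t}Z_s\Phi_s(u_s)\Phi_s(u_s)^\top$, $\hat\theta=\Sigma_t^{-1}\sum_{s<t}Z_sy_s\Phi_s(u_s)$, and $\mathcal C=\{\theta:\|\theta-\hat\theta\|_{\Sigma_t}\le\beta\}$. Permanently delete candidates outside $\mathcal C$. If none remain, stop and play arbitrarily.
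> 2. On the remaining candidates, set $p_t(\theta)\propto\exp(\eta\sum_{s<t}g_s(\theta))$.
> 3. Let $\mathcal I$ start as the set of remaining candidates, and write $Q=T^{-2}I+\sum_{\theta\in\mathcal I}p_t(\theta)z_\theta z_\theta^\top$. While some $\theta\in\mathcal I$ has $z_\theta^\top Q^{-1}z_\theta>M$, remove it from $\mathcal I$ and recompute $Q$. Set $K_t(\theta',\theta)=z_{\theta'}^\top Q^{-1}z_\theta$ on $\mathcal I\times\mathcal I$, and zero elsewhere.
> 4. If $Z_t=0$, draw $\theta_t\sim p_t$ and play $\mu_t^{\theta_t}$. If $Z_t=1$, play $u_t$.
> 5. Set $g_t(\theta')=1-q$ for $\theta'\notin\mathcal I$. For $\theta'\in\mathcal I$, set
> $$g_t(\theta')=(1-Z_t)K_t(\theta',\theta_t)\,y_t+\rho Z_tJ_t(\theta'),$$
> $$J_t(\theta')=f_t(\mu_t^{\theta'},\theta')-\sum_\theta p_t(\theta)K_t(\theta',\theta)f_t(\mu_t^\theta,\theta').$$

The estimator of Zhao et al. inverts a second-moment matrix of composite features, which is unavailable in a blind episode. The matrix $Q$ involves only parameters, so it is always available.

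### 4.2 Analysis

**Theorem 4.1.** *DLSEW makes at most $k$ previews. For an absolute constant $C$ and any adaptive opponent,*

$$\mathfrak R\le CH\log T\,\Big(D\sqrt T+\Gamma(W+D^2)\Big).$$

The proof is in Appendix C.

**Remark 4.2.** DLSEW enumerates $\mathcal N$, so its running time is exponential in $D$.

**Technique Overview.** The score $g_t$ can be badly biased at wrong parameters, but exponential weights needs its mean to be right in only two places. At the true parameter, the two kernel terms cancel in expectation. On average over $p_t$, the score matches the learner's blind reward, because $K_t$ reproduces affine functions of the parameter up to a small error. Removing outliers keeps the scores bounded and affects little of the mass of $p_t$.

### 4.3 Regret Lower Bound

**Theorem 4.3.** *Let $H,A,T\ge2$, $X\ge H$ and $0\le k\le T$. Put $m=X-H+1$. Put $\ell=\log A$ if $A\ge\max\{T^2,256\}$, and $\ell=1$ otherwise. For every learner making at most $k$ previews:*

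*(a) There is a game with $d=1$ and known $\theta^\star$, and an oblivious opponent, such that*

$$\mathfrak R\ge2^{-12}(T-k)\min\Big\{1,\sqrt{\frac{mA}T},\sqrt{\frac{m\ell}k},\frac{m\ell T}{k^2}\Big\}.$$

*(b) If $A\ge2^d$, there is a $d$-dimensional game with $\mathfrak R\ge\frac3{32}\min\{T,d\sqrt T\}$.*

Part (b) is the usual linear bandit lower bound. Both parts are proved in Appendix D.

**Corollary 4.4.** *Fix $H\ge2$, and suppose $X\ge\max\{d,2H\}$ and $A\ge2^d$. Over games with at most $X$ infosets, $A$ actions and $d$ features, the minimax regret with $k$ previews is*

$$\widetilde\Theta\Big(\min\{T,d\sqrt T\}+\min\big\{(T-k)\sqrt{XA/T},\ \Gamma(X\log A)\big\}\Big).$$

*Proof.* The lower bound follows from $m\ge X/2$ and $\ell\ge\log A/(8\log T)$. For the upper bound, $W+D^2=O(X\log A)$, so Theorem 4.1 gives $\widetilde O(d\sqrt T+\Gamma(X\log A))$. The regret is also at most $2HT$. These bounds suffice if $XA>T$ or $k>T/2$, since then $\Gamma(X\log A)\le(T-k)\sqrt{2XA/T}$. In the remaining case we may instead use the $\widetilde O(\sqrt{XAT})$ bound of Fiegel et al. (2023), which needs no previews. ∎

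**Remark 4.5.** Appendix D also proves two variants.

- If $A\ge2^d$, a learner that ignores blind rewards has worst-case regret $\Omega(T\min\{1,d/\sqrt k\})$. At $k=T^{3/4}$ this is at least of order $T^{5/8}$.
- If requested features arrive only after the episode, the lower bound in (a) becomes $\Omega(T\min\{1,\sqrt{mA/T},\sqrt{m\ell/k}\})$. The $T^{3/4}$ threshold therefore depends on disclosure before play.

## 5 Conclusion

We determined how regret depends on the number of disclosures of composite features, from the online setting ($k=0$) to the offline setting ($k=T$). Disclosure in a vanishing fraction of episodes can preserve the offline rate. Several questions remain open. We have not optimized the dependence on $H$, and the term $d\sqrt T$ is shown to be tight only for $A\ge2^d$. Our guarantees hold in expectation. We also do not know whether the optimal dependence on $d$ is attainable in polynomial time.

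## References

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Bai, Jin, Mei, Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
- Bhaskara, Cutkosky, Kumar, Purohit. Logarithmic regret from sublinear hints. NeurIPS, 2021.
- Cesa-Bianchi, Lugosi, Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
- Dani, Hayes, Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- Dudík, Langford, Li. Doubly robust policy evaluation and learning. ICML, 2011.
- Dunagan, Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- Farina, Lee, Luo, Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML, 2022.
- Fiegel, Ménard, Kozuno, Munos, Perchet, Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
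- Jiang, Krishnamurthy, Agarwal, Langford, Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Kirschner, Krause. Stochastic bandits with context distributions. NeurIPS, 2019.
- Krishnamurthy, Wu, Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- Russo, Celli, Colini-Baldeschi, Fusco, Haimovich, Karamshuk, Leonardi, Tax. Online learning with sublinear best-action queries. NeurIPS, 2024.
- Sessa, Bogunovic, Kamgarpour, Krause. No-regret learning in unknown games with correlated payoffs. NeurIPS, 2019.
- Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
- Zhao, Chen, Liu, Fu, Fu, Li. Towards provably efficient learning of imperfect information extensive-form games with linear function approximation. UAI, 2025.

## A Properties of the Common Template

### A.1 Standard Facts

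**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11.) Let $\varphi_t\in\mathbb R^D$ be predictable with norm at most one, let $\xi_t$ be conditionally 1-subgaussian, and let $\Sigma_t=I+\sum_{s<t}\varphi_s\varphi_s^\top$. With probability at least $1-1/T$, for all $t\le T$,

$$\Big\|\sum_{s<t}\xi_s\varphi_s\Big\|_{\Sigma_t^{-1}}^2\le\log\det\Sigma_t+2\log T\le4D\log T.$$

Deterministically, $\sum_{t\le T}\min\{1,\|\varphi_t\|^2_{\Sigma_t^{-1}}\}\le2\log\det\Sigma_{T+1}\le4D\log T$. We use this with $\varphi_t=Z_t\Phi_t(u_t)$ and $\xi_t=y_t-f_t(\mu^t,\theta^\star)$. Here and below, martingale terms are set to zero after the algorithm stops.

**(F2)** Let $p_t\propto\exp(\eta\sum_{s<t}g_s)$ on a finite set $\mathcal K$, with $\eta g_t\le1$. For every $i\in\mathcal K$ and every initial segment of rounds,

$$\sum_tg_t(i)\le\frac{\log|\mathcal K|}\eta+\sum_t\langle p_t,\,g_t+\eta g_t^2\rangle.$$

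This follows by applying $e^a\le1+a+a^2$, valid for $a\le1$, to the total weight. It remains true if elements other than $i$ are deleted, since deletion only lowers the total weight.

### A.2 Previewed Episodes

**Lemma A.1.** *If $\theta^\star\in\mathcal C$, then $\Delta_t(u_t)\le3w_t$. Moreover, for all $\mu\in\Pi$ and $\theta\in\mathcal C$,*

$$|f_t(\mu,\theta)-f_t^\star|\le3\Delta_t(\mu)+6w_t.$$

*Proof.* By (1) and the symmetry of $\mathcal C$,

$$f_t(\mu,\theta^\star)+w_t(\mu)\le f_t(\mu,\hat\theta)+2w_t(\mu)\le f_t(u_t,\hat\theta)+2w_t\le f_t(u_t,\theta^\star)+3w_t.$$

Thus $\Delta_t(u_t)+w_t(\mu)\le\Delta_t(\mu)+3w_t$. Taking $\mu$ optimal proves the first claim. The second follows from $|f_t(\mu,\theta)-f_t^\star|\le\Delta_t(\mu)+2w_t(\mu)$. ∎

### A.3 From Gaps to Regret

Extend the coins to an infinite sequence, and let $\sigma$ be the index of the $k$-th success. Each proof below uses a time $\tau\le\min\{T,\sigma\}$ such that $\{t\le\tau\}$ is determined before episode $t$ and

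$$\mathbb P(\tau<\min\{T,\sigma\})\le2/T.\tag{2}$$

For any quantity $a_t$ determined by the past and $\nu^t$,

$$\mathbb E\sum_{t\le\tau}Z_ta_t=q\,\mathbb E\sum_{t\le\tau}a_t.\tag{3}$$

Let $v^\dagger$ attain the maximum in $\mathfrak R$. Let $\bar\Delta_t$ be the gap of the policy played if episode $t$ is blind, averaged over the learner's draw. Put

$$G=\mathbb E\sum_{t\le\tau}\Delta_t(v^\dagger),\qquad L=(1-q)\,\mathbb E\sum_{t\le\tau}\bar\Delta_t.$$

**Lemma A.2.** *Let $c,R\ge1$. Suppose that $\mathbb E\sum_{t\le\tau}Z_t\Delta_t(u_t)\le cR$ and that, if $k\ge9U$,*

$$(1-\alpha/2)L\le(1-q)G+c\big(R+U\rho/\alpha+\alpha\min\{T,R/q\}\big).\tag{4}$$

*Then $\mathfrak R=O\big(cH(R+\Gamma(U))\big)$.*

*Proof.* Splitting the episodes into blind, previewed and later than $\tau$ gives

$$\mathfrak R/H\le L-G+cR+2\,\mathbb E(T-\tau).$$

If $k=T$, then $\sigma=T$. Otherwise $\mathbb E\sigma-T=T-k$ and $\operatorname{Var}\sigma=2(T-k)(2T-k)/k$. The inequality $(x-a)_+\le x^2/(4a)$, with $x=\mathbb E\sigma-\sigma$ and $a=T-k$, gives $\mathbb E(T-\sigma)_+\le T/k$. By (2),

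$$\mathbb E(T-\tau)\le2+T/k\le3+\Gamma(U).$$

It remains to bound $L-G$. If $k<9U$, then $L\le2(1-q)T\le4(T-k)\le36\Gamma(U)$.

Suppose $k\ge9U$. Since $\alpha\ge\max\{k/(2T),\sqrt{U/k}\}$, we have $U\rho/\alpha\le4\Gamma(U)$. By (4),

$$L-G\le\frac{\alpha/2-q}{1-\alpha/2}\,G+2c\big(R+4\Gamma(U)+\alpha\min\{T,R/q\}\big).$$

If $\alpha=q$, the first term is nonpositive and $\alpha\min\{T,R/q\}\le R$. Otherwise $q<\alpha=\sqrt{U/k}\le1/3$. Then $k<T/2$ and $UT/k^2\ge\alpha/2$, so $\alpha T\le4\Gamma(U)$. The first term is at most $\alpha G\le2\alpha T$, which completes the proof. ∎

## B Proof of the Regret Guarantee of IVEW

### B.1 Properties of the Estimator

**Lemma B.1.** *There are at most $N$ epochs. Throughout each epoch, $\|\Psi_j\|_{\Lambda^{-1}}\le2\epsilon_j$ for all $j$, and $\sum_sZ_sw_s^2\le2\beta^2$.*

*Proof.* We have $\|\psi_{s,j}\|_2\le2$ and $2\rho\le1/\kappa\le\epsilon_j$. So every vector $\Psi_j/\epsilon_j$ has norm at most $T$, and $\Lambda\preceq(1+T+T^3)I\preceq T^4I$.

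For $C\succeq0$ we have $\det(\Lambda+C)\ge(1+\operatorname{tr}\Lambda^{-1}C)\det\Lambda$. Each completed epoch therefore at least doubles the determinant. The number of epochs is at most $1+4D\log_2T\le N$.

Neither stopping condition held before the latest episode of an epoch, and $\epsilon_j$ is nondecreasing within an epoch. That episode adds at most $2\rho\le\epsilon_j$ to $\|\Psi_j\|_{\Lambda^{-1}}$, and at most one to the sum in step 4. Finally, $w_s\le\beta\|\Phi_s(u_s)\|_{\Lambda^{-1}}$. ∎

**Lemma B.2.** *With probability at least $1-2/T$, we have $\theta^\star\in\mathcal C$ in every epoch.*

*Proof.* Let $d_{s,j}=(1-Z_s)I_{s,j}y_s-\rho Z_s\langle\psi_{s,j},\theta^\star\rangle$. By Lemma 3.1 these are martingale differences, and $\kappa|d_{s,j}|\le1/2$. Since $e^{a-a^2}\le1+a$ for $a\ge-1/2$, the processes $\exp(\pm\kappa\sum d_{s,j}-\kappa^2\sum d_{s,j}^2)$ are supermartingales.

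Apply Ville's inequality, with a union bound over the starting time, the index $j$ and the sign. With probability at least $1-1/T$, every interval of episodes satisfies

$$\Big|\sum_sd_{s,j}\Big|\le\frac\iota\kappa+\kappa\sum_sd_{s,j}^2.$$

Assume this event and the event in (F1), and argue by induction on epochs. If $\theta^\star\in\mathcal C$ in an epoch, then $\langle\psi_{s,j},\theta^\star\rangle^2\le\max_l\langle\psi_{s,j},\theta^l\rangle^2$. Hence $|Y_j-\langle\Psi_j,\theta^\star\rangle|\le\epsilon_j$, and any pair added in step 4 has residual at most one in absolute value.

At the start of an epoch, let the matrix $F$ have as columns the vectors added so far in step 4, and let $e$ collect their residuals. By the induction hypothesis, $\|e\|_2\le\sqrt N$. Also,

$$\Lambda(\hat\theta-\theta^\star)=\sum_{s<t}\xi_s\varphi_s+Fe-\theta^\star.$$

Since $\Lambda$ dominates each of $\Sigma_t$, $FF^\top$ and $I$,

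$$\|\hat\theta-\theta^\star\|_\Lambda\le\sqrt{4D\log T}+\sqrt N+\sqrt D\le3\sqrt N.$$

Therefore $\|\Lambda^{1/2}(\hat\theta-\theta^\star)\|_1\le\beta$, which means $\theta^\star\in\mathcal C$. ∎

### B.2 Proof of Theorem 3.2

Let $\tau$ be the last $t\le\min\{T,\sigma\}$ such that $\theta^\star\in\mathcal C$ in all episodes up to $t$. Lemma B.2 gives (2). All sums below stop at $\tau$.

**Previewed episodes.** By Lemma B.1 and Cauchy–Schwarz,

$$\sum_tZ_tw_t\le\beta\sqrt{2Nk}=\widetilde O(\sqrt{D^3k}).$$

With Lemma A.1, this gives the first hypothesis of Lemma A.2 for $R=D^2\sqrt T$. Put $\Omega=\mathbb E\sum_tw_t$. If $k\ge9U$, then $k\ge D^3$, and (3) with $k/q\le2T$ gives

$$\Omega=\widetilde O(\min\{T,R/q\}).$$

**Second moments.** For $\theta\in\mathcal C$ we have $|f_t(\mu,\theta)|\le1+2\beta\le3\beta$. Together with Lemma A.1, this yields

$$|f_t(\mu,\theta)-f_t(\bar\mu_t,\theta)|\le\min\{6\beta,\ 3\Delta_t(\mu)+3\bar\Delta_t+12w_t\}.$$

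In particular $\lambda|c_t|\le1$. Bounding each square by the product of the two bounds and averaging, we obtain

$$\langle P_t,c_t^2\rangle\le36\beta(\bar\Delta_t+2w_t),\qquad\sum_j\max_l\langle\psi_{t,j},\theta^l\rangle^2\le36\beta(\bar\Delta_t+2w_t).\tag{5}$$

**One epoch.** Apply (F2) to each pair $(v^\dagger,j)$. Average the inequalities with the coefficients that express $\theta^\star$ as a convex combination of the $\theta^j$. This gives

$$\sum_tZ_t\big(\bar\Delta_t-\Delta_t(v^\dagger)\big)\le\frac{W+\log2D}\lambda+\sum_tZ_t\langle P_t,c_t+\lambda c_t^2\rangle.\tag{6}$$

Since $\sum_j\psi_{t,j}=0$ and $\|\theta^j-\hat\theta\|_\Lambda=\beta$, Lemma B.1 gives

$$\rho\sum_tZ_t\langle P_t,c_t\rangle=\sum_j\langle\Psi_j,\theta^j-\hat\theta\rangle\le2\beta\sum_j\epsilon_j.$$

**All epochs.** Let $S=\sum_{t\le\tau}Z_t(\bar\Delta_t+2w_t)$. From (5) and $\sum_jI_{t,j}^2\le2$,

$$\sum_{\text{epochs}}\sum_j\epsilon_j\le\frac{2DN\iota}\kappa+2\kappa T+36\beta\kappa\rho^2S.$$

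Multiply (6) by $\rho$ and sum over epochs. The total coefficient of $\rho S$ is

$$36\beta(\lambda+2\beta\kappa\rho)\le72\beta\lambda=\alpha/2.$$

By (3), $\mathbb E[\rho S]\le L+2\Omega$. Taking expectations therefore gives

$$(1-\alpha/2)L\le(1-q)G+\alpha\Omega+\frac{N\rho(W+\log2D)}\lambda+\frac{4\beta DN\iota}\kappa+4\beta\kappa T.$$

Since $\beta$ and $N$ are $\widetilde O(D)$, the last three terms total $\widetilde O\big(D^2\sqrt T+(D^2W+D^5)\rho/\alpha\big)$. This is (4), and Lemma A.2 gives the regret bound.

**Computation.** For fixed $j$, the exponent of $P_t(v,j)$ has the form $C_0+\sum_{x,a}v(x,a)C(x,a)$. Use the standard backward recursion (Farina et al., 2022)

$$\mathcal Z(x)=\sum_ae^{C(x,a)}\prod_{x'\text{ child of }(x,a)}\mathcal Z(x').$$

The probability $\mu_t^j(a\mid x)$ is the $a$-th summand divided by $\mathcal Z(x)$. The marginal $P_t(j)$ is proportional to $e^{C_0}\prod_{x\in\mathcal X_1}\mathcal Z(x)$. Problem (1) reduces to $2D$ best responses, one for each parameter $2\theta^j-\hat\theta$. The remaining steps are linear algebra in dimension $D$. ∎

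## C Proof of the Regret Guarantee of DLSEW

Choose $\theta^\circ\in\mathcal N$ with $\theta^\circ-\theta^\star\in\Theta/T$. Then $|f_t(\mu,\theta^\circ)-f_t(\mu,\theta^\star)|\le1/T$ for all $t$ and $\mu$, and $\|\theta^\circ-\theta^\star\|_{\Sigma_t}^2\le(D+T)/T^2\le1$.

On the event in (F1), $\|\hat\theta-\theta^\star\|_{\Sigma_t}\le2\sqrt{D\log T}+\sqrt D\le\beta-1$. So both $\theta^\star$ and $\theta^\circ$ lie in $\mathcal C$. Let $\tau$ be the last $t\le\min\{T,\sigma\}$ up to which both have always done so. Then (2) holds.

In Sections C.1 and C.2 we fix $t\le\tau$ and omit it from the notation.

### C.1 Properties of the Kernel

**Lemma C.1.** *The mass of $p$ outside $\mathcal I$ is at most $\gamma:=3n\log T/M$. For $\theta\in\mathcal I$ and $c\in\mathbb R^n$,*

$$\sum_{\theta'}p(\theta')K(\theta',\theta)^2\le K(\theta,\theta)\le M,\qquad\sum_{\theta'}p(\theta')K(\theta',\theta')\le n,\tag{7}$$

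$$\Big|\sum_{\theta'}p(\theta')K(\theta',\theta)\langle c,z_{\theta'}\rangle-\langle c,z_\theta\rangle\Big|\le\frac{\|c\|_2}{\sqrt T}.\tag{8}$$

*Proof.* Removing $\theta$ multiplies $\det Q$ by $1-p(\theta)z_\theta^\top Q^{-1}z_\theta\le e^{-Mp(\theta)}$. Since $\|z_\theta\|_2^2\le n$, the determinant starts at no more than $(1+T^{-2})^n$. It ends at no less than $T^{-2n}$. The removed mass is therefore at most $n\log(1+T^2)/M\le\gamma$.

The inequalities (7) follow from $\sum_{\theta\in\mathcal I}p(\theta)z_\theta z_\theta^\top=Q-T^{-2}I\preceq Q$. By the same identity, the left side of (8) equals $T^{-2}|c^\top Q^{-1}z_\theta|$. This is at most $\|c\|_2\sqrt M/T$, and $M\le\sqrt T$. ∎

### C.2 Properties of the Estimator

Write $\omega=\min\{1,w\}$.

**Lemma C.2.** *We have $\eta|g|\le1$, and:*

1. $\mathbb E_t\,g(\theta^\circ)\ge(1-q)\big(f^\star-\Delta(\mu^{\theta^\circ})\big)-2/\sqrt T$.
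2. $\mathbb E_t\langle p,g\rangle\le(1-q)(f^\star-\bar\Delta)+2\gamma+2/\sqrt T$.
3. $\eta\,\mathbb E_t\langle p,g^2\rangle\le2n\eta+27\lambda(1-q)\bar\Delta+54\lambda\omega+3/T$.

*Proof.* The parameters satisfy $M\ge1$, $\eta M\le1$ and $2\eta\rho\sqrt M\le1$. By (7) and Cauchy–Schwarz, $|K|\le M$ and $|J|\le1+\sqrt M$. Hence $\eta|g|\le1$.

For $\theta'\in\mathcal I$,

$$\mathbb E_t\,g(\theta')=(1-q)\Big[f(\mu^{\theta'},\theta')+\sum_\theta p(\theta)K(\theta',\theta)f(\mu^\theta,\theta^\star-\theta')\Big].\tag{9}$$

*Part 1.* At $\theta'=\theta^\circ$, the first term in brackets is within $1/T$ of $f(\mu^{\theta^\circ},\theta^\star)$. The second has absolute value at most $\sqrt M/T$. If $\theta^\circ\notin\mathcal I$, the claim follows from $g(\theta^\circ)=1-q$.

*Part 2.* Fix $\theta\in\mathcal I$. The map $\theta'\mapsto f(\mu^\theta,\theta^\star-\theta')$ equals $\langle c,z_{\theta'}\rangle$ for some $c$ with $\|c\|_2\le\sqrt2$. By (8),

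$$\sum_{\theta'}p(\theta')K(\theta',\theta)f(\mu^\theta,\theta^\star-\theta')\le f(\mu^\theta,\theta^\star)-f(\mu^\theta,\theta)+2/\sqrt T.$$

Sum (9) over $\theta'\in\mathcal I$ with weights $p(\theta')$. The terms $f(\mu^\theta,\theta)$ cancel, leaving at most

$$(1-q)\sum_{\theta\in\mathcal I}p(\theta)f(\mu^\theta,\theta^\star)+2/\sqrt T.$$

A candidate outside $\mathcal I$ has score at most $(1-q)f(\mu^\theta,\theta^\star)+2$, and these candidates have total mass at most $\gamma$.

*Part 3.* Let $h(\theta,\theta')=f(\mu^\theta,\theta')-f^\star$. All remaining candidates lie in $\Theta\cap\mathcal C$. So $|h|\le2$, and Lemma A.1 gives

$$h(\theta,\theta')^2\le6\Delta(\mu^\theta)+12\omega.$$

For $\theta'\in\mathcal I$, decompose

$$J(\theta')=h(\theta',\theta')-\sum_\theta p(\theta)K(\theta',\theta)h(\theta,\theta')+f^\star\Big(1-\sum_\theta p(\theta)K(\theta',\theta)\Big).$$

By (7), the square of the middle term is at most $K(\theta',\theta')(6\bar\Delta+12\omega)$. By (8), the square of the last is at most $1/T$. Since $n\ge2$,

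$$\sum_{\theta'\in\mathcal I}p(\theta')J(\theta')^2\le3(1+n)(6\bar\Delta+12\omega)+3/T\le27n\bar\Delta+54n\omega+3/T.$$

This sum enters $\eta\,\mathbb E_t\langle p,g^2\rangle$ with the factor $\eta q\rho^2\le(1-q)\lambda/n$. The blind term contributes at most $\eta\sum_{\theta,\theta'}p(\theta)p(\theta')K(\theta',\theta)^2\le\eta n$. Candidates outside $\mathcal I$ contribute at most $\eta$. ∎

### C.3 Proof of Theorem 4.1

All sums stop at $\tau$. Let $R=D\sqrt T$.

**Previewed episodes.** Lemma A.1 and $\Delta_t\le2$ give $\Delta_t(u_t)\le3\omega_t$. By (F1),

$$\sum_tZ_t\omega_t\le\beta\sqrt{4Dk\log T}\le8R\log T.$$

This gives the first hypothesis of Lemma A.2. With (3), it also gives $\Omega:=\mathbb E\sum_t\omega_t\le\min\{T,8R\log T/q\}$.

**The candidate $\theta^\circ$.** Its weights on $\mathcal V$ do not change if the gain $f_t(v,\theta^\circ)$ is replaced by $f_t(v,\theta^\circ)-\max_\mu f_t(\mu,\theta^\circ)$. This shifted gain lies in $[-2,0]$ and is within $2/T$ of $-\Delta_t(v)$. Apply (F2) to it, multiply by $\rho$, and use (3). With $L^\circ=(1-q)\,\mathbb E\sum_t\Delta_t(\mu_t^{\theta^\circ})$, we get

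$$(1-2\lambda)L^\circ\le(1-q)G+\rho W/\lambda+4.\tag{10}$$

**The second layer.** Apply (F2) to $\theta^\circ$, take expectations, and use Lemma C.2. The terms $f_t^\star$ cancel, so

$$(1-27\lambda)L\le L^\circ+54\lambda\Omega+\frac{D\log3T}\eta+2n\eta T+2\gamma T+4\sqrt T+3.\tag{11}$$

The parameter choices give

$$\frac D\eta\le R+\frac{58Dn\rho}\alpha,\qquad n\eta T\le2R,\qquad\gamma T\le3\log T\,\big(n\sqrt T+4nT\eta^2\rho^2\big),$$

and

$$nT\eta^2\rho^2\le\lambda T\eta\rho\le\alpha\min\{T,\sqrt T/q\}.$$

Multiply (11) by $1-2\lambda$ and substitute (10). Since $(1-2\lambda)(1-27\lambda)\ge1-\alpha/2$, we obtain (4) with $c=O(\log T)$ and $U=W+D^2$. Lemma A.2 completes the proof. ∎

## D Proof of the Regret Lower Bound

### D.1 Proof of Theorem 4.3(a)

**The game.** During the first $H-1$ steps, the learner has one infoset and one action per step, and all features and rewards are zero. At step $H-1$ the opponent picks a pair $(i,r)\in[m]\times\{-1,0,1\}^A$. At step $H$ the learner sees only $i$, picks $a\in[A]$, and receives a reward in $\{\pm1\}$ with mean $r(a)$.

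This game has $X$ infosets. It is linear with $\phi=r(a)$ and $\theta_H^\star=1$. A preview reveals at most $(i,r)$, and we let it reveal both.

**The opponent.** Let $\varepsilon$ be $2^{-9}$ times the minimum in the theorem, and set

$$\delta=\min\{1,\max\{\varepsilon,16k/T\}\}.$$

Then $\varepsilon\le\delta$ and

$$k\varepsilon\delta/m\le\ell/32.\tag{12}$$

Draw $a^\star\in[A]^m$ uniformly, once. Independently in each episode, draw $i$ uniformly, and set $r=0$ with probability $1-\varepsilon/\delta$. Otherwise let $r$ have independent $\pm1$ coordinates, with mean $\delta$ at $a_i^\star$ and mean zero elsewhere. We compare the learner with the pure strategy $a^\star$.

**Regret decomposition.** We may assume that the learner draws a pure strategy before play in each episode. In a blind episode, its conditional regret is $\varepsilon$ times the fraction of indices $i$ at which this strategy differs from $a^\star$. In a previewed episode, its conditional regret is at least $\varepsilon-\varepsilon/\delta$.

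Assume $k<T$, since the claim is trivial otherwise. Pick one of the first $T-k$ blind episodes uniformly, and let $\hat a$ be the strategy drawn in it. The regret averaged over $a^\star$ is at least

$$\varepsilon(T-k)\,\frac1m\sum_i\mathbb P(\hat a_i\ne a_i^\star)-\frac{k\varepsilon(1-\delta)}\delta.\tag{13}$$

**Information bound.** Fix $i$ and the other coordinates of $a^\star$. Consider three laws of the learner's observations:

- $\mathbb P_a$ is the true law when $a_i^\star=a$.
- $\mathbb P'_a$ is the same, except that in previewed episodes with index $i$ all coordinates of $r$ have mean zero.
- $\mathbb P_0$ removes the bias at index $i$ in all episodes.

Let $\pi$ and $\pi'$ be the averages over $a$ of $\mathbb P_a(\hat a_i=a)$ and $\mathbb P_a'(\hat a_i=a)$. Let $N_a$ count the blind plays of $a$ at index $i$, so that $\sum_a\mathbb E_0N_a\le T/m$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a')=-\tfrac12\log(1-\varepsilon^2)\,\mathbb E_0N_a\le\varepsilon^2\,\mathbb E_0N_a.$$

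By the inequalities of Pinsker and Jensen,

$$\pi'\le\frac1A+\sqrt{\frac{T\varepsilon^2}{2mA}}.\tag{14}$$

The decision to preview is independent of the current pair $(i,r)$. Each preview therefore contributes at most $\frac1m\cdot\frac\varepsilon\delta\cdot\delta^2$ to $\mathrm{KL}(\mathbb P_a\|\mathbb P_a')$. By (12), data processing and convexity, the binary divergence satisfies $\mathrm{kl}(\pi,\pi')\le\ell/32$.

If $\ell=1$, then (14) gives $\pi'\le1/2+2^{-9}$, and Pinsker's inequality gives $\pi\le\pi'+1/8\le3/4$.

If $\ell=\log A$, then $A\ge\max\{T^2,256\}$, and (14) gives $\pi'\le A^{-1/4}$. The inequality $\mathrm{kl}(\pi,\pi')\ge\pi\log(1/\pi')-\log2$ then gives $\pi\le1/8+1/2\le3/4$.

**Conclusion.** The first term of (13) is at least $\varepsilon(T-k)/4$. If $\delta=1$, the second term vanishes. Otherwise $k\le\delta T/16<T/16$, so the second term is at most $\varepsilon T/16\le\varepsilon(T-k)/8$. Some $a^\star$ therefore gives regret at least $\varepsilon(T-k)/8$. ∎

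**Late disclosure.** Suppose that requested features arrive after play. Take

$$\delta=\varepsilon=2^{-9}\min\{1,\sqrt{mA/T},\sqrt{m\ell/k}\},$$

and let $\hat a$ come from a uniformly random episode. Then (12) and the information bound still hold. Every episode now has the conditional regret of a blind one, so the regret is at least $\varepsilon T/4$.

### D.2 Proof of Theorem 4.3(b)

Give the learner a single decision $a\in\{\pm1\}^d$, with feature $a/\sqrt d$, and give the opponent no choices. Previews then carry no information. Let $\theta_H^\star=\delta\sqrt d\,s$, where $s\in\{\pm1\}^d$ is uniform and $\delta=\frac18\min\{1/d,1/\sqrt T\}$. The reward is $\pm1$ with mean $\delta\langle a,s\rangle\in[-\frac18,\frac18]$.

Flipping $s_j$ changes each mean by $2\delta$, which contributes at most $8\delta^2$ to the divergence per episode. By Pinsker's inequality, the two laws of the observations are within total variation $1/4$. So in every episode, $a_j\ne s_j$ with probability at least $3/8$. Each such coordinate costs $2\delta$, and the regret is at least

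$$\tfrac34\,\delta dT=\tfrac3{32}\min\{T,d\sqrt T\}.$$

A learner that ignores blind rewards uses at most $k$ rewards. The same argument with $\delta=\frac18\min\{1/d,1/\sqrt k\}$ gives regret at least $\frac3{32}T\min\{1,d/\sqrt k\}$. ∎
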